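# Optimal Approximation for Submodular Maximization under Submodular Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the approximability of *submodular maximization under submodular cover* (SMSC), where a size-$k$ set must maximize a monotone submodular function $f$ while attaining a $\beta$-fraction of the optimum of another such function $g$. Ohsaka and Matsuoka obtained a $[1-3\epsilon,1-3\epsilon]$-approximation from a $(1-\epsilon)$-approximation oracle for submodular maximization, and a $[0.16,0.16]$-approximation in polynomial time. We improve both guarantees to the best possible. First, an oracle of *any* fixed ratio above $1-1/\mathrm e$ yields arbitrarily accurate solutions, and exact ones for integer-valued functions. Second, without such an oracle, a $[\sigma,\rho]$-approximation is computable with polynomially many function evaluations if and only if
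$$\sigma\le 1-\frac1{\mathrm e}\quad\text{and}\quad \rho\beta\le 1-\frac{1-(1-1/\mathrm e)\beta\sigma}{\mathrm e(1-\sigma)}.$$
A deterministic algorithm attains this whole region, including its boundary. In particular, the optimal replacement for the constant $0.16$ is $0.4979\ldots$.

## 1 INTRODUCTION

**Background.** Selection tasks such as placing sensors or recommending items often have two objectives, each with diminishing returns. Ohsaka and Matsuoka [2021] modeled them by the following problem, called SMSC:

> *For monotone submodular functions $f$ and $g$ on an $n$-element set, maximize $f(S)$ over the size-$k$ sets $S$ whose $g$-value is at least $\beta$ times the largest $g$-value of a size-$k$ set.*

A $[\sigma,\rho]$-approximation may lose a factor $\sigma$ in the objective and a factor $\rho$ in the constraint. Their main theorem converts a $(1-\epsilon)$-approximation oracle for submodular function maximization (SFM) into a $[1-3\epsilon,1-3\epsilon]$-approximation, using $\mathcal O(\log\epsilon^{-1})$ oracle calls. With the greedy algorithm as the oracle, their analysis gives $[0.16,0.16]$. They left better guarantees and hardness results open.

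**Our Contributions.** Throughout, write
$$\kappa\triangleq 1-\frac1{\mathrm e},\qquad \Gamma_\beta(\sigma)\triangleq 1-\frac{1-\kappa\beta\sigma}{\mathrm e(1-\sigma)}.$$
We answer both questions for every oracle ratio $\alpha$.

- **For $\alpha>\kappa$, the oracle's error disappears.** For every fixed $\epsilon>0$, however small, $\mathcal O(\log\epsilon^{-1})$ calls give a $[1-\epsilon,1-\epsilon]$-approximation. Integer-valued instances are solved exactly (Theorem 6).
- **Without an oracle, we attain an explicit trade-off.** A deterministic polynomial-time algorithm returns a $[\sigma,\rho]$-approximation whenever
$$\sigma\le\kappa\quad\text{and}\quad\rho\beta\le\Gamma_\beta(\sigma)\tag{1}$$
(Theorem 9). This includes $[0.4979,0.4979]$ for every $\beta$. Once $k$ exceeds a constant, $\mathcal O(nk)$ evaluations suffice for $[0.49,0.49]$ (Theorem 11).
- **The trade-off is optimal.** Every pair violating Eq. (1) requires exponentially many evaluations, even with randomization. An oracle with $\alpha\le\kappa$ does not enlarge the region (Theorem 13).

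**Organization.** Section 2 compares these results with earlier work, and Section 3 fixes the definitions. Section 4 presents the algorithms. Section 5 proves the matching lower bound.

## 2 RELATED WORK

### 2.1 SUBMODULAR FUNCTION MAXIMIZATION

Nemhauser, Wolsey, and Fisher [1978] proved that the greedy algorithm has ratio $\kappa$ for SFM. Any larger constant requires exponentially many evaluations [Nemhauser and Wolsey, 1978], and is NP-hard to achieve for explicit coverage functions [Feige, 1998]. Our lower bound uses hidden-set functions in the style of Nemhauser and Wolsey as building blocks.

Dobzinski and Vondrák [2012] used list-decodable codes to hide a unique satisfying assignment in a submodular function. Dobzinski and Vondrák [2013] introduced *multi-peak* submodular functions, which are large on each of exponentially many prescribed sets. Our oracle reduction builds on both ideas.

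### 2.2 OPTIMIZATION WITH SEVERAL SUBMODULAR FUNCTIONS

Krause, McMahan, Guestrin, and Gupta [2008] handled several objectives by truncating each at a target value, as we also do. Chekuri, Vondrák, and Zenklusen [2010] gave a randomized algorithm that reaches a $(\kappa-\epsilon)$-fraction of any constant number of *given*, jointly attainable targets. Udwani [2018] treated a growing number of objectives under a size constraint and also gave a deterministic algorithm. For SMSC, this line of work yields $[\kappa-\epsilon,\kappa^2-\epsilon]\approx[0.632,0.399]$; see Section 3.

Gershtein, Milo, and Youngmann [2021] studied the counterpart of SMSC in influence maximization. One of their algorithms divides the budget between the objectives. Up to rounding of the two budgets, this gives $\rho\beta=1-\frac1{\mathrm e(1-\sigma)}$. Their other algorithm uses a linear program specific to coverage. Wang, Li, Bonchi, and Wang [2022] replaced $g$ by a minimum of submodular functions and obtained instance-dependent guarantees.

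The present study differs from this work in two respects.

- Eq. (1) strictly dominates the budget-division curve for all $0<\sigma\le\kappa$, and it comes with a matching lower bound. Table 1 gives examples.
- If $f$ and $g$ are given by circuits, Feige's theorem already implies that an oracle with $\alpha>\kappa$ solves SMSC, by way of a PCP reduction. That argument does not apply to functions that can only be evaluated. Our reduction does, and it has quadratic size.

| Quantity | Best from the results above | This paper (optimal) |
|---|---|---|
| largest $\sigma=\rho$ valid for all $\beta$ | 0.399 | 0.497 |
| largest $\sigma$ for $\beta=1/4$, $\rho=1$ | 0.509 | 0.552 |
| largest $\sigma$ for $\beta=1/2$, $\rho=1$ | 0.264 | 0.344 |
| largest $\sigma$ for $\beta=1$, $\rho=0.6$ | 0.080 | 0.191 |

Table 1: Polynomial-time guarantees, truncated to three digits.

## 3 PRELIMINARIES

**Notations.** Let $V$ be a ground set with $|V|=n$. All set functions are nonnegative. We write $h(T\mid S)\triangleq h(S\cup T)-h(S)$ and $x_+\triangleq\max\{x,0\}$. The function $h$ is *monotone submodular* if $h(v\mid S)$ is nonnegative and nonincreasing in $S$ for every element $v$. For $a>0$, let $h^{[a]}\triangleq\min\{1,h/a\}$, and for $a\le0$, let $h^{[a]}\equiv1$. This operation preserves monotone submodularity.

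Functions are accessed only by evaluation. Evaluations and arithmetic operations on reals have unit cost.

**Problem 1** (SFM). *For a monotone submodular $h$ and a size $k$, find a set attaining $\mathrm{OPT}_h\triangleq\max_{|S|=k}h(S)$.*

A *greedy step* adds an element of largest marginal value. If $S$ results from $X$ by $r\le k-|X|$ greedy steps on $h$, then [Nemhauser et al., 1978]
$$\mathrm{OPT}_h-h(S)\le \mathrm e^{-r/k}\,(\mathrm{OPT}_h-h(X)).\tag{2}$$

An *$\alpha$-approximation oracle* takes any SFM instance and returns a set of the requested size with value at least $\alpha$ times the optimum. A polynomial-time algorithm may submit only instances that have polynomially many elements and can be evaluated in polynomial time.

**Problem 2** (SMSC). *For monotone submodular $f,g:2^V\to\mathbb R_{\ge0}$, a size $k\in\{1,\dots,n\}$, and $\beta\in(0,1]$, maximize $f(S)$ subject to $|S|=k$ and $g(S)\ge\beta\,\mathrm{OPT}_g$.*

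Let $S^*$ denote an optimal solution. For $\sigma,\rho\in(0,1]$, a size-$k$ set $S$ is a *$[\sigma,\rho]$-approximation* if $f(S)\ge\sigma f(S^*)$ and $g(S)\ge\rho\beta\,\mathrm{OPT}_g$. Let $G_0$ be the value reached by $k$ greedy steps on $g$ from $\emptyset$, so that $\kappa\,\mathrm{OPT}_g\le G_0\le\mathrm{OPT}_g$.

**Failed Attempt based on Multi-Objective Maximization.** One might expect the algorithm of Chekuri et al. [2010] to give $[\kappa-\epsilon,\kappa-\epsilon]$. However, it needs the target $\beta\,\mathrm{OPT}_g$, which is unknown. Trying many targets produces a list containing a good set, but does not reveal which set that is. The safe target $\beta G_0$ gives only $[\kappa-\epsilon,\kappa^2-\epsilon]$. Section 5 shows that this obstacle is inherent: for $\beta=1$, even $[1/2,1/2]$ is unattainable.

## 4 PROPOSED FRAMEWORK

Sections 4.1 and 4.2 assume an $\alpha$-approximation oracle for a fixed $\alpha>\kappa$. Section 4.3 uses no oracle.

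### 4.1 DECISION VERSION AND ITS EXACT SOLUTION

**Problem 3.** *Given $f,g,k$ and numbers $a,b$, find a size-$k$ set $S$ with $f(S)\ge a$ and $g(S)\ge b$, or report that none exists.*

We will encode each solution as a peak of a new submodular function, so that every $\alpha$-approximation reveals a peak. The difficulty is to keep the full gap $\kappa$ when exponentially many peaks overlap. The next lemma does so with a concave correction on each pairwise overlap.

**Lemma 4.** *Fix a rational $\eta\in(0,1/6)$, and let $L\triangleq\lceil\ln\frac1{2\eta}\rceil\ge2$. There is $\delta\in(0,\eta^2/L]$ with the following property. Let $\mathcal C$ be a family of size-$q$ subsets of a set $U$, where $2\le q\le|U|$, any two of which share at most $\delta q$ elements. Call $C\in\mathcal C$ close to $T$ if $|T\cap C|>\eta q$. Then there is a monotone submodular $h:2^U\to[0,1-2\eta]$ such that:*

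- *(a) $h(C)=1-2\eta$ for every $C\in\mathcal C$;*
- *(b) $h(T)\le1-\mathrm e^{-1-2\eta}+\eta$ if $|T|=q$ and no member of $\mathcal C$ is close to $T$;*
- *(c) $h(T)=1-2\eta$ if $|T|\ge Lq$, and otherwise $h(T)$ is computable in time polynomial in $|U|$ from $T$ and the members close to $T$.*

*Proof.* **Construction.** Fix a twice continuously differentiable, piecewise polynomial $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,\eta]$ and $1$ on $[2\eta,\infty)$. Let $R\ge1$ bound $|\chi'|$ and $|\chi''|$. For $x\in[0,1]$, put
$$\psi(x)\triangleq\int_0^x\chi(y)\,dy,\qquad\varphi(x)\triangleq\int_0^x\frac{\psi(y)}{1-\psi(y)}\,dy.$$
We have $x-2\eta\le\psi(x)\le1-\eta$. The function $\varphi$ vanishes on $[0,\eta]$ and satisfies
$$\varphi'\ge0,\qquad\varphi''=\chi\cdot(1+\varphi')^2,\qquad1+\varphi(1)\ge\int_{2\eta}^1\frac{dx}{1-x+2\eta}=\ln\frac1{2\eta}.\tag{3}$$

Set $J\triangleq\lceil(L+2)/\eta\rceil$ and $\delta\triangleq\eta/(6R^2J^2)\le\eta^2/L$. Write $z(T)\triangleq\sum_{v\in T}z_v$. On the domain $D\triangleq\{z\in[0,1/q]^U:z(U)\le L+1\}$, define
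$$\Lambda(z)\triangleq(1+2\eta)z(U)+\sum_{C\in\mathcal C}\varphi(z(C))-\sum_{\{C,C'\}}\chi(z(C))\,\chi(z(C'))\,z(C\cap C')^2,$$
where the last sum is over unordered pairs of distinct members. Let $E\triangleq1-\mathrm e^{-\Lambda}$. We identify a set $T$ with the point $\mathbf 1_T/q$.

**Few members contribute.** Call $C$ *active* at $z$ if $z(C)>\eta$. A term involving an inactive member vanishes at $z$, as do its first and second derivatives. If $J$ members were active, inclusion–exclusion would give $z(U)\ge J\eta-\binom J2\delta>L+1$. Hence fewer than $J$ members are active at any $z\in D$. In particular, $\Lambda\le\Lambda_{\max}\triangleq(1+2\eta)(L+1)+J\varphi(1)$ on $D$.

**Derivatives.** Fix distinct $u,v\in U$. Write a term of the last sum as $Ay^2$, where $A=\chi(z(C))\chi(z(C'))$ and $y=z(C\cap C')\le\delta$. The first and second partial derivatives of $A$ are at most $2R$ and $4R^2$ in absolute value, respectively. The product rule gives
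$$|\partial_u(Ay^2)|\le4R\delta,\qquad\partial_u\partial_v(Ay^2)\ge2A\cdot\mathbf 1[u,v\in C\cap C']-12R^2\delta.$$
Summed over fewer than $J^2/2$ active pairs, each of the errors $4R\delta$ and $12R^2\delta$ totals at most $\eta$.

Let $\mathcal I$ be the family of members containing both $u$ and $v$. Write $\chi_C\triangleq\chi(z(C))$ and $P\triangleq\sum_{C\in\mathcal I}\varphi'(z(C))$. By Eq. (3),
$$\partial_u\Lambda\ge1+\eta+P,\qquad\partial_v\Lambda\ge1+\eta+P,$$
$$\partial_u\partial_v\Lambda\le\Big(\sum_{C\in\mathcal I}\chi_C-2\sum_{\{C,C'\}\subseteq\mathcal I}\chi_C\chi_{C'}\Big)+2P+P^2+\eta\le(1+P)^2+\eta.$$
The last step uses the Bonferroni inequality $\sum\chi_C-\sum\chi_C\chi_{C'}\le1-\prod(1-\chi_C)\le1$. It follows that $\partial_u\partial_v\Lambda-\partial_u\Lambda\,\partial_v\Lambda\le-\eta$. With $\theta\triangleq\eta\,\mathrm e^{-\Lambda_{\max}}$, we obtain on $D$
$$\Lambda(z)\ge z(U),\qquad\partial_uE\ge\theta,\qquad\partial_u\partial_vE\le-\theta.\tag{4}$$

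**The set function.** For $|T|\le(L+1)q$, compute a number $\tilde E(T)\in[E(T),E(T)+\theta/(2q^2)]$ by a fixed numerical procedure. Given the members close to $T$, Riemann sums achieve this accuracy in polynomial time.

By Eq. (4), adding an element increases $E$ by at least $\theta/q$, and the mixed second differences of $E$ are at most $-\theta/q^2$. Thus $\tilde E$ is monotone and submodular on sets of size at most $(L+1)q$. So is its truncation $h\triangleq\min\{\tilde E,1-2\eta\}$.

Set $h\triangleq1-2\eta$ on all larger sets. Since $\Lambda(z)\ge z(U)$, we have $h(T)=1-2\eta$ whenever $|T|\ge Lq$. Now consider four sets $T$, $T\cup\{u\}$, $T\cup\{v\}$, $T\cup\{u,v\}$. If $|T|\ge Lq$, they have equal values. Otherwise, all four have size at most $(L+1)q$. Hence $h$ is monotone submodular on $2^U$, and (c) holds.

For $C\in\mathcal C$, Eq. (3) gives $\Lambda(C)\ge1+2\eta+\varphi(1)-J^2\delta^2/2\ge\ln\frac1{2\eta}$, which proves (a). For $T$ as in (b), we have $\Lambda(T)=1+2\eta$, and the numerical error is at most $\eta$. □

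We use the list-decoding theorem of Guruswami and Sudan [1999] in the following form. *Given $N$ distinct points of $\mathbb F_q^2$, whose first coordinates may repeat, all polynomials of degree at most $k$ passing through more than $\sqrt{kN}$ of them can be listed deterministically in time polynomial in $N$ and $q$.*

**Lemma 5.** *For every fixed $\alpha>\kappa$, Problem 3 can be solved in polynomial time with one call to an $\alpha$-approximation oracle, on an instance with $\mathcal O(n^2)$ elements.*

*Proof.* Choose $\eta$ so small that $\alpha(1-2\eta)>1-\mathrm e^{-1-2\eta}+\eta$, and take $L$ and $\delta$ from Lemma 4. Choose a prime $q\ge n/\delta$ with $q=\mathcal O(n)$. Regard $V$ as a subset of $\mathbb F_q$, and let $U\triangleq\mathbb F_q^2$. Encode each size-$k$ set $S\subseteq V$ as
$$C_S\triangleq\Big\{\Big(x,\prod_{v\in S}(x-v)\Big):x\in\mathbb F_q\Big\}.$$
Two distinct encodings share fewer than $k\le\delta q$ points. Apply Lemma 4 to the family $\mathcal C\triangleq\{C_S:f(S)\ge a,\ g(S)\ge b\}$.

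If $|T|<Lq$, then $\sqrt{k|T|}\le\sqrt{\delta L}\,q\le\eta q$. List decoding therefore finds every $S$ with $|T\cap C_S|>\eta q$. Evaluating $f$ and $g$ on these sets identifies the members of $\mathcal C$ close to $T$. By (c), we can thus evaluate $h$ in polynomial time without knowing $\mathcal C$.

Call the oracle on $h$ with solution size $q$, and decode its answer $T$. If $\mathcal C\ne\emptyset$, then $h(T)\ge\alpha(1-2\eta)$ by (a). By (b), some $C_S\in\mathcal C$ is then close to $T$, and we return $S$. If no member is close to $T$, we correctly report that no solution exists. □

### 4.2 ALGORITHM DESCRIPTION

As in Ohsaka and Matsuoka [2021], we pass from decision to optimization by bisection. Call $(a,b)$ *attainable* if Problem 3 has a solution. Algorithm 1 tests attainability by Lemma 5.

---
**Algorithm 1** SMSC with an $\alpha$-approximation oracle, $\alpha>\kappa$.

**Input:** $f,g,\beta,k$; accuracy $\epsilon\in(0,1/2]$.

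1. Set $\delta\leftarrow\epsilon/3$. If $k<1/\delta$, return an optimal solution found by exhaustive search.
2. By bisection, find the largest $\hat G=G_0(1+\delta)^i$ with $0\le i\le\lceil\log_{1+\delta}2\rceil$ such that $(0,\hat G)$ is attainable. Set $b\leftarrow(1-2\delta)\beta\hat G$.
3. Obtain $X_0$ from $\emptyset$ by $r=\lceil\delta k\rceil$ greedy steps on $f$.
4. By bisection, find the largest $a=f(X_0)(1+\delta)^i$ with $0\le i\le\lceil\log_{1+\delta}(2/\delta)\rceil$ such that $(a,b)$ is attainable.
5. Return a solution for $(a,b)$.

---

**Theorem 6.** *Suppose an $\alpha$-approximation oracle for* SFM *is available for some fixed $\alpha>1-1/\mathrm e$.*

- *(i) For every fixed $\epsilon\in(0,1/2]$, Algorithm 1 finds a $[1-\epsilon,1-\epsilon]$-approximation in polynomial time with $\mathcal O(\log\epsilon^{-1})$ oracle calls.*
- *(ii) If $f$ and $g$ take values in $\{0,1,\dots,M\}$ with $M\ge2$, an optimal solution can be found in time polynomial in $n$ and $\log M$ with $\mathcal O(\log M)$ oracle calls.*

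*Proof.* (i) We may assume $k\ge1/\delta$, so that $r\le2\delta k$. Since $G_0\le\mathrm{OPT}_g\le2G_0$, Step 2 gives $\mathrm{OPT}_g/(1+\delta)\le\hat G\le\mathrm{OPT}_g$.

By submodularity, a maximizer of $g$ has a subset of size $k-r$ and value at least $(1-r/k)\mathrm{OPT}_g\ge b$. Its union with $X_0$, padded to size $k$, shows that the first candidate in Step 4 is attainable.

By Eq. (2), $f(X_0)\ge\delta\,\mathrm{OPT}_f/2$, so the last candidate is at least $\mathrm{OPT}_f$. Since $g(S^*)\ge b$, every candidate $a\le f(S^*)$ is attainable. The output $S$ therefore satisfies
$$f(S)\ge\frac{f(S^*)}{1+\delta}\ge(1-\epsilon)f(S^*),\qquad g(S)\ge b\ge(1-\epsilon)\beta\,\mathrm{OPT}_g.$$
Each bisection ranges over $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ values, so it makes $\mathcal O(\log\epsilon^{-1})$ calls.

(ii) Bisection over integers $b$, with $a=0$, determines $\mathrm{OPT}_g$. Bisection over integers $a$, with $b=\beta\,\mathrm{OPT}_g$, then finds an optimal solution. □

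Unlike the framework of Ohsaka and Matsuoka, Algorithm 1 calls the oracle on an enlarged ground set. Theorem 6 concerns the power of the oracle, and we make no claim about the speed of existing solvers on these instances.

### 4.3 POLYNOMIAL-TIME $[0.4979,0.4979]$-APPROXIMATION

Our algorithm has two phases. The first uses at most $k\ln\frac1{1-\sigma}$ elements to reach a $\sigma$-fraction of both $f(S^*)$ and $\beta G_0$. The second spends the remaining budget on $g$. To attain the boundary of Eq. (1), the first phase must control its rounding loss, so we maintain an almost integral solution.

Fix monotone submodular functions $h_1$ and $h_2$. A *weighted list* is an ordered set $T\subseteq V$ with masses $x_v\in(0,1]$. An element is *fractional* if $x_v<1$. Let $w_j(v)$ be the marginal $h_j$-value of $v$ with respect to its predecessors, and define $\mathrm{val}_j\triangleq h_j(\emptyset)+\sum_{v\in T}x_vw_j(v)$. Telescoping gives
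$$h_j(T)-\mathrm{val}_j=\sum_{v\in T}(1-x_v)w_j(v)\ge0.\tag{5}$$

The next lemma is a standard linear-algebraic rounding step; compare Beck and Fiala [1981] and Buchbinder and Feldman [2018].

**Lemma 7.** *A weighted list can be reduced to one on a subset of its elements, with at most two fractional elements, without increasing the total mass or decreasing $\mathrm{val}_1$ or $\mathrm{val}_2$. This takes $\mathcal O(n)$ evaluations per fractional element.*

*Proof.* While three fractional elements exist, choose a nonzero vector $y$ supported on them and orthogonal to $w_1$ and $w_2$. Choose its sign so that $\sum_vy_v\le0$. Move $x$ along $y$ until one of the three masses reaches $0$ or $1$. Delete the elements of mass $0$ and recompute the weights. By submodularity, no remaining weight decreases. Each round lowers the number of fractional elements. □

Algorithm 2 grows a weighted list in small steps. It selects each step by a quadratic potential, as in Blackwell's [1956] approachability theorem.

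---
**Algorithm 2** Greedy algorithm for two targets.

**Input:** monotone submodular $h_1,h_2:2^V\to[0,1]$; integer $\ell\ge1$; $s\in(0,2]$; $\delta\in(0,1)$.

1. Set $K\leftarrow\ell+2$, $M\leftarrow\lceil8K/\delta^2\rceil$, $\mu\leftarrow sK/M$, and $T\leftarrow\emptyset$. Let $p_i\triangleq(1-\mu/K)^i$.
2. For $i=1,\dots,M$:
   - Let $d_j(v)\triangleq h_j(v\mid T)$ for $v\notin T$, and $d_j(v)\triangleq(1-x_v)w_j(v)$ for $v\in T$. Let $d_j(\bot)\triangleq0$ for a dummy element $\bot$.
   - Choose $v\in V\cup\{\bot\}$ minimizing $\sum_{j=1}^2(1-\mathrm{val}_j-\mu d_j(v)-p_i)_+^2$.
   - If $v\in T$, increase $x_v$ by $\mu(1-x_v)$. If instead $v\in V\setminus T$, append it with mass $\mu$.
   - Reduce the list by Lemma 7.
3. Return $T$.

---

**Lemma 8.** *Algorithm 2 uses $\mathcal O(n\ell/\delta^2)$ evaluations and returns a set $T$ with $|T|\le s(\ell+2)+2$. If some set $C$ with $|C|\le\ell$ has $h_1(C)=h_2(C)=1$, then $h_j(T)\ge1-\mathrm e^{-s}-\delta$ for $j=1,2$.*

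*Proof.* Note that $\mu\le\delta^2/4$. Each iteration uses $\mathcal O(n)$ evaluations and adds at most $\mu$ to the total mass. At the end, the mass is at most $sK$ and at most two elements are fractional. This proves the first claim.

Let $u_j\triangleq1-\mathrm{val}_j\in[0,1]$, and let $\Phi_i$ be the value of $\sum_j(u_j-p_i)_+^2$ after iteration $i$. Then $\Phi_0=0$.

Consider the start of iteration $i$. Let $Y$ consist of $C\setminus T$ and the fractional elements, padded with copies of $\bot$ to size exactly $K$. By submodularity and Eq. (5),
$$\sum_{v\in Y}d_j(v)\ge(1-h_j(T))+(h_j(T)-\mathrm{val}_j)=u_j.$$
Choose numbers $0\le d_j'(v)\le d_j(v)$ with $\sum_{v\in Y}d_j'(v)=u_j$. For a uniformly random $v\in Y$, put $\xi_j\triangleq u_j-\mu d_j'(v)-p_i$. Then
$$\mathbb E\xi_j=(1-\mu/K)(u_j-p_{i-1}),\qquad\operatorname{Var}\xi_j\le\frac{\mu^2}K\sum_{v\in Y}d_j'(v)^2\le\frac{\mu^2}K.$$
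Squaring the inequality $\xi_+\le|(\mathbb E\xi)_++\xi-\mathbb E\xi|$ and taking expectations gives $\mathbb E[\xi_+^2]\le(\mathbb E\xi)_+^2+\operatorname{Var}\xi$. Hence
$$\mathbb E\sum_j(\xi_j)_+^2\le\Phi_{i-1}+2\mu^2/K.$$

Choosing $v$ raises $\mathrm{val}_j$ by $\mu d_j(v)\ge\mu d_j'(v)$, and the reduction does not lower it. The algorithm makes the best choice, so $\Phi_i\le\Phi_{i-1}+2\mu^2/K$. Thus $\Phi_M\le2s\mu\le\delta^2$. At the end, $u_j\le p_M+\delta\le\mathrm e^{-s}+\delta$, and Eq. (5) completes the proof. □

Lemma 8 wastes only a constant number of elements. We recover them by partial enumeration, in the spirit of Sviridenko [2004]. Collecting a $\sigma$-fraction of the value of $c$ *known* elements costs about $\sigma c$ elements, which is less than $c\ln\frac1{1-\sigma}$.

---
**Algorithm 3** SMSC without an oracle.

**Input:** $f,g,\beta,k$; target ratio $\sigma\in(0,\kappa]$.

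1. Set $t\leftarrow\ln\frac1{1-\sigma}$, $c\leftarrow\lceil\frac7{t-\sigma}\rceil$, $s\leftarrow t+\frac1{k+2}$, and $\delta\leftarrow\frac1{6(k+3)}$. If $k\le c$, return an optimal solution found by exhaustive search.
2. For every $Z\subseteq V$ with $|Z|=c$:
   - Give each element of $Z$ mass $\sigma$. Apply Lemma 7 for the functions $f$ and $g$, obtaining $Z'\subseteq Z$.
   - Set $b\leftarrow\beta G_0-g(Z)$.
   - For every $a=f(v\mid Z)(1+\delta)^i$ with $v\in V$ and integer $0\le i\le\log_{1+\delta}k$, run Algorithm 2 on $\big(f(\cdot\mid Z)^{[a]},\,g(\cdot\mid Z)^{[b]},\,k-c,\,s,\,\delta\big)$. Record $X=Z'\cup T$, where $T$ is its output.
3. Among the recorded sets with $g(X)\ge\sigma\beta G_0$, select one maximizing $f(X)$.
4. Extend this set to size $k$ by greedy steps on $g$, and return it.

---

**Theorem 9.** *Let $\beta,\sigma,\rho\in(0,1]$ satisfy Eq. (1). Algorithm 3 deterministically finds a $[\sigma,\rho]$-approximation to* SMSC *in time $n^{\mathcal O(1/\sigma^2)}$.*

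*Proof.* We have $t\le1$ and $t-\sigma\ge\sigma^2/2$. The latter gives the running time. Assume $k>c$. By Lemmas 7 and 8, every recorded set satisfies
$$|X|\le(\sigma c+2)+s(k-c+2)+2\le tk-(t-\sigma)c+7\le tk.$$

Consider an iteration with $Z\subseteq S^*$. Let $F\triangleq f(S^*)-f(Z)$ and $m\triangleq\max_{v\in S^*}f(v\mid Z)$. Since $m\le F\le km$, some candidate $a$ lies in $[(1-\delta)F,F]$. Also $g(S^*\mid Z)\ge b$. For this candidate, Lemma 8 applies with $C=S^*\setminus Z$. Moreover,
$$1-\mathrm e^{-s}=\sigma+\mathrm e^{-t}\big(1-\mathrm e^{-1/(k+2)}\big)\ge\sigma+\frac1{\mathrm e(k+3)}\ge\sigma+2\delta.$$
Therefore
$$f(T\mid Z)\ge(\sigma+\delta)(1-\delta)F\ge\sigma F,\qquad g(T\mid Z)\ge\sigma b.$$
Each bound is trivial when the corresponding target is nonpositive.

By Lemma 7 and Eq. (5), $f(Z')\ge\sigma f(Z)$ and $g(Z')\ge\sigma g(Z)$. Since $Z'\subseteq Z$, submodularity gives
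$$f(X)\ge f(Z')+f(T\mid Z)\ge\sigma f(S^*),\qquad g(X)\ge g(Z')+g(T\mid Z)\ge\sigma\beta G_0.$$
The set selected in Step 3 thus satisfies both bounds too.

Step 4 does not decrease $f$, and it makes at least $(1-t)k$ greedy steps. By Eq. (2) and $G_0\ge\kappa\,\mathrm{OPT}_g$, its output $S$ satisfies
$$g(S)\ge\big(1-\mathrm e^{t-1}(1-\kappa\beta\sigma)\big)\mathrm{OPT}_g=\Gamma_\beta(\sigma)\,\mathrm{OPT}_g\ge\rho\beta\,\mathrm{OPT}_g.\tag{6}$$
□

**Corollary 10.** *For every $\beta$, a $[\sigma^*,\sigma^*]$-approximation can be found in deterministic polynomial time, where*
$$\sigma^*\triangleq1-\frac{\kappa+\sqrt{\kappa^2+4}}{2\mathrm e}=0.4979\ldots$$

*Proof.* The number $\sigma^*$ solves $\mathrm e(1-\sigma)^2=1-\kappa\sigma$, so $\Gamma_1(\sigma^*)=\sigma^*$. For $\sigma\le\kappa$, the quantity
$$\frac{\Gamma_\beta(\sigma)}\beta=\frac1\beta\Big(1-\frac1{\mathrm e(1-\sigma)}\Big)+\frac{\kappa\sigma}{\mathrm e(1-\sigma)}$$
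is nonincreasing in $\beta$. Hence $\sigma=\rho=\sigma^*$ satisfies Eq. (1) for all $\beta\le1$. □

The enumeration is unnecessary if $k$ is large and a small loss is acceptable.

**Theorem 11.** *Let $\beta,\sigma,\rho$ satisfy Eq. (1), let $0<\epsilon<\min\{\sigma,\rho\}$, and let $k\ge25/\epsilon$. A $[\sigma-\epsilon,\rho-\epsilon]$-approximation can be found deterministically with $\mathcal O(nk\,\epsilon^{-3}\log\epsilon^{-1})$ evaluations.*

*Proof.* Keep $t$ as above. Set $\delta\triangleq\epsilon/4$, $r\triangleq\lceil\epsilon k/5\rceil$, and $s\triangleq(tk-r-2)/(k+2)$. Then
$$1\ge s\ge t-(r+4)/k\ge t-2\epsilon/5>0,$$
so $1-\mathrm e^{-s}\ge\sigma-2\epsilon/5$.

Obtain $X_0$ by $r$ greedy steps on $f$. By Eq. (2), $f(X_0)\ge\epsilon\,\mathrm{OPT}_f/10$. For $a=0$ and for each $a=f(X_0)(1+\delta)^i$ with $0\le i\le\log_{1+\delta}(10/\epsilon)$, run Algorithm 2 on $(f^{[a]},g^{[\beta G_0]},k,s,\delta)$. Record $X=X_0\cup T$, which has size at most $tk$. These runs use the stated number of evaluations.

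If $f(S^*)\le f(X_0)$, consider $a=0$. Otherwise, consider a candidate in $[(1-\delta)f(S^*),f(S^*)]$. In both cases, Lemma 8 with $C=S^*$ gives $f(X)\ge(\sigma-\epsilon)f(S^*)$ and $g(X)\ge(\sigma-\epsilon)\beta G_0$. Now perform Steps 3 and 4 of Algorithm 3 with the threshold $(\sigma-\epsilon)\beta G_0$. The bound in Eq. (6) drops by at most $\epsilon\beta\,\mathrm{OPT}_g$. □

## 5 HARDNESS OF APPROXIMATION

We construct two instances that an algorithm cannot tell apart. In the first, $\mathrm{OPT}_g$ is small and a hidden set has a large $f$-value. In the second, a hidden set makes $\mathrm{OPT}_g$ large. No output that the algorithm can find serves both.

### 5.1 HIDDEN-SET FUNCTIONS

We use the following closure property. If $h$ and $h'$ are monotone submodular with values in $[0,1]$, then so is $1-(1-h)(1-h')$. Indeed, its marginal value
$$h(v\mid S)\,(1-h'(S))+(1-h(S\cup\{v\}))\,h'(v\mid S)$$
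is nonnegative and nonincreasing in $S$.

Let $\gamma\le1/10$ be the reciprocal of an integer, and let $\eta\triangleq\gamma^2$. For a multiple $k$ of $1/\eta$, set
$$\tau\triangleq\eta k,\qquad K\triangleq k-\tau,\qquad p\triangleq1-1/K,\qquad N\triangleq\lceil2\mathrm e\,\eta^{-1}\ln\eta^{-1}\rceil\,k.$$
Below, $\mathcal O(\gamma)$ and $\mathcal O(\eta)$ hide only absolute constants.

Define $r(j)\triangleq p^j$ for $0\le j\le\tau$, and $r(j)\triangleq p^\tau(k-j)/K$ for $\tau\le j\le k$. For a block $W$ of $N$ elements and a size-$k$ subset $H\subseteq W$, put
$$m_W(S)\triangleq\min\Big\{1,\frac{1-p^{|S\cap W|}}{1-\eta}\Big\},\qquad m_{W,H}(S)\triangleq\min\Big\{1,\frac{1-p^{|S\cap(W\setminus H)|}\,r(|S\cap H|)}{1-\eta}\Big\}.$$

**Lemma 12.** *Both functions are monotone submodular, and they satisfy the following.*

- *(a) $m_{W,H}(H)=1$, and $|S\cap W|/k\ge m_{W,H}(S)-2\eta$ for all $S$.*
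- *(b) $m_W(S)=1-\mathrm e^{-|S\cap W|/k}\pm\mathcal O(\eta)$ if $|S|\le k$.*
- *(c) For fixed $S$ and uniformly random $H$, $\Pr[m_{W,H}(S)\ne m_W(S)]\le2^{-\tau}$.*

*Proof.* We have $r(j)-r(j+1)=p^{\min\{j,\tau\}}/K$. Thus $r$ is convex and decreasing, with $r(j)\le p^j$ and $r(k)=0$. Monotone submodularity follows from the closure property and truncation.

The function $m_{W,H}$ vanishes on $\emptyset$ and equals $1/((1-\eta)^2k)$ on each singleton of $W$. Together with $r(k)=0$, this gives (a). Since $1/k\le\eta$, we have $j\ln p=-j/k\pm\mathcal O(\eta)$ for $j\le k$, which gives (b).

For (c), suppose first that $|S\cap W|\ge k\ln\eta^{-1}$. Then $p^{|S\cap W|}\le\eta$, and both functions equal $1$. Otherwise, they can differ only if $|S\cap H|>\tau$. This event has probability at most
$$\binom k\tau\Big(\frac{|S\cap W|}N\Big)^\tau\le\Big(\frac{\mathrm e}\eta\cdot\frac{k\ln\eta^{-1}}N\Big)^\tau\le2^{-\tau}.\qquad\square$$

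### 5.2 MATCHING LOWER BOUND

**Theorem 13.** *Fix $\beta,\sigma,\rho\in(0,1]$ violating Eq. (1). Any randomized algorithm that returns a $[\sigma,\rho]$-approximation with probability at least $2/3$ on every instance needs $2^{\Omega(n)}$ evaluations in the worst case. Moreover, no polynomial-time algorithm achieves this guarantee from an arbitrary $\alpha$-approximation oracle with $\alpha\le\kappa$.*

*Proof.* The function $\Gamma_\beta$ is continuous and decreasing on $[0,\kappa]$. Since Eq. (1) fails, no $y\in[0,\kappa]$ has both $y\ge\sigma$ and $\Gamma_\beta(y)\ge\rho\beta$. By compactness, there is $\zeta>0$ such that
$$\text{every }y\in[0,\kappa]\text{ has }\quad y\le\sigma-\zeta\quad\text{or}\quad\Gamma_\beta(y)\le\rho\beta-\zeta.\tag{7}$$
We take $\gamma$ sufficiently small in terms of $\zeta$.

**The instances.** Let $V$ be the disjoint union of two blocks $A$ and $B$ of size $N$, and let $\lambda\triangleq\kappa+\gamma$. A pair of functions $(m,m')$ defines the SMSC instance
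$$f\triangleq m,\qquad g\triangleq1-(1-\beta\lambda m)(1-m').$$
For size-$k$ sets $H\subseteq A$ and $H'\subseteq B$, consider
$$I_0=(m_A,m_B),\qquad I_1=(m_{A,H},m_B),\qquad I_2=(m_A,m_{B,H'}).$$
In $I_2$, we have $\mathrm{OPT}_g=g(H')=1$.

**The optimum of $I_1$.** We claim that $f(S^*)\ge1-\mathcal O(\gamma)$ in $I_1$. We have $f(H)=1$ and $g(H)=\beta\lambda$. If $\mathrm{OPT}_g\le\lambda$, then $H$ is feasible and the claim holds.

Otherwise, let $S$ be a size-$k$ maximizer of $g$, which is feasible, and let $y\triangleq f(S)$. Lemma 12(a) gives $|S\cap B|/k\le1-y+2\eta$. By Lemma 12(b),
$$1-\lambda>1-g(S)\ge(1-\lambda y)\,\mathrm e^{y-1}-\mathcal O(\eta).$$
On the other hand, $1-\lambda y\ge(1-\lambda)^y$ and $\mathrm e(1-\lambda)=1-\mathrm e\gamma$, so
$$(1-\lambda y)\,\mathrm e^{y-1}\ge(1-\lambda)(1-\mathrm e\gamma)^{-(1-y)}\ge(1-\lambda)\big(1+\mathrm e\gamma(1-y)\big).$$
Together these give $\gamma(1-y)=\mathcal O(\eta)=\mathcal O(\gamma^2)$, which proves the claim.

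**Every output fails on one side.** Let $f_0$ and $g_0$ be the functions of $I_0$. For a size-$k$ set $S$, put $y\triangleq1-\mathrm e^{-|S\cap A|/k}\in[0,\kappa]$. Then $\mathrm e^{-|S\cap B|/k}=1/(\mathrm e(1-y))$, and Lemma 12(b) yields
$$f_0(S)\le y+\mathcal O(\gamma),\qquad g_0(S)\le\Gamma_\beta(y)+\mathcal O(\gamma).$$
By Eq. (7), for small $\gamma$, every such $S$ has at least one of two types:

1. $f_0(S)\le\sigma-\zeta/2$, which is less than $\sigma$ times the optimum of $I_1$.
2. $g_0(S)<\rho\beta$, which is the value required in $I_2$.

Thus a set of type $i$ is not a $[\sigma,\rho]$-approximation for $I_i$, provided that $I_i$ and $I_0$ agree on it.

**Indistinguishability.** Run an algorithm making at most $Q$ evaluations on $I_0$. For some $i\in\{1,2\}$, its output has type $i$ with probability at least $1/2$. Fixing its random bits fixes all queried sets and the output.

Choose the hidden set of $I_i$ uniformly at random. By Lemma 12(c), $I_i$ agrees with $I_0$ on all these sets, except with probability at most $(Q+1)2^{-\tau}$. When they agree, the algorithm behaves identically on the two instances. Hence, for some hidden set, it fails on $I_i$ with probability at least $1/2-(Q+1)2^{-\tau}$. This forces $Q+1\ge2^\tau/6=2^{\Omega(n)}$.

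Finally, the greedy algorithm is a valid $\alpha$-approximation oracle for every $\alpha\le\kappa$. Substituting it into a polynomial-time oracle algorithm gives an algorithm with polynomially many evaluations, to which the bound applies. □

Since $\Gamma_1$ is decreasing, the constant $\sigma^*$ in Corollary 10 is optimal. Also $\Gamma_\beta(\kappa)=\kappa^2\beta$. Thus, for every $\beta>0$, the best $\rho$ compatible with $\sigma=1-1/\mathrm e$ is exactly $(1-1/\mathrm e)^2$.

## 6 CONCLUSION

The approximability of SMSC has a sharp threshold at oracle ratio $1-1/\mathrm e$. Above it, the problem can be solved to any accuracy. At or below it, the attainable guarantees are exactly those in Eq. (1), and the best common factor valid for all $\beta$ is $0.4979\ldots$. It remains open whether Theorem 6 holds when the oracle accepts only the original ground set and solution size, and whether the condition on $k$ in Theorem 11 can be removed.
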